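# SYMMETRIC SCALING IN LINEAR OPTIMIZATION: EXACT SOLUTIONS AT A BIT COST NEARLY LINEAR IN THE LENGTH OF THE NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L\ge\log_2 n$ bound the binary length of the minors of the constraint matrix, and of the other entries, of a linear program of order $n$ with integer data. The program and its dual are solved exactly in $\tilde O(n^{2.38}L)$ bit operations, by $O(L)$ calls to a published solver on $O(\log n)$-bit data. The earlier bit bound of this order in $n$ was quadratic in $L$. Monotone linear complementarity problems are solved in $\tilde O(n^3L)$ bit operations. Minimum-cost flow with $m$ arcs and $L$-bit data, $L\ge\log_2m$, is reduced to $O(L)$ flow problems with $O(\log m)$-bit data and $\tilde O(mL)$ further bit operations. For symmetric pairs of lexicographic linear problems the resulting cost is nearly linear in the total number of priority levels.

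**Keywords:** Symmetric duality, Lexicographic problems, Bit complexity, Linear programming, Minimum-cost flow.

## 1. INTRODUCTION

This paper shows that the bit cost of solving a linear program exactly can be made nearly linear, instead of quadratic, in the length of the numbers, without raising the exponent of the dimension.

The question arises from Eremin's symmetric pair [1]:

$$P_{lex}:\ \operatorname{lexmax}\{[(c_k,x),\dots,(c_0,x)]\mid Ax\le b,\ x\ge0\},$$
$$P^*_{lex}:\ \operatorname{lexmin}\{[(b_l,u),\dots,(b_0,u)]\mid A^Tu\ge c,\ u\ge0\},$$

where $b=b_0+\sum r_jb_j$ and $c=c_0+\sum R_ic_i$. Under solvability conditions he obtained weights $r,R$ for which these problems have the same optimal sets as the ordinary pair

$$\max\{(c,x)\mid Ax\le b,\ x\ge0\},\qquad \min\{(b,u)\mid A^Tu\ge c,\ u\ge0\}.\tag{1}$$

The weights have length proportional to the number of levels. Known methods pay for this length twice, in the number of iterations and in the precision of each iteration. The same happens in every linear program, since the binary digits of the data behave much like priority levels. We show that it is enough to pay once.

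For data of length $L$, interior point methods use $O(n^3L)$ operations on $O(L)$-bit numbers [2], or $\tilde O(n^{2.38}L)$ operations on real numbers [3, 4]; see also [5]. The closest earlier result is the bit analysis of Ghadiri, Peng and Vempala [6]. The best bit bounds of these orders in the dimension that I know compare with the new ones as follows.

| Problem | Earlier bound | This paper |
|---|---|---|
| Linear programming | $\tilde O(n^{2.38}L^2)$ [6] | $\tilde O(n^{2.38}L)$, Theorem 1 |
| Monotone complementarity | $\tilde O(n^3L^2)$ [7] | $\tilde O(n^3L)$, Theorem 2 |
| Minimum-cost flow | $m^{1+o(1)}L^2$ [8, 9] | $m^{1+o(1)}\tilde O(L)$, Theorem 3 |

For linear programs with polynomially bounded entries $L=O(n\log n)$, so the exponent of exact solution falls from $4.38$ to $3.38$.

Exact solutions are obtained from approximate solvers in [11, 12], but there the work required of the solver depends on the conditioning of $A$. Strongly polynomial bounds [13, 14] remove $L$ from the count of arithmetic operations at the price of a higher power of the dimension.

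Several ideas below are borrowed:

- halving bounds on the variables, from Chubanov [15];
- the self-dual system, from Goldman and Tucker [16];
- the Peaceman–Rachford iteration [17] (a nonlinear fixed-point equation is also used in [5]);
- proximity arguments of the kind introduced by Tardos [18];
- computing with leading digits and multiplying the transformations in blocks, from the Lehmer–Knuth–Schönhage algorithm for greatest common divisors [19] and its analogue for lattices [20].

What joins them is a step that treats the primal and dual problems symmetrically. It tightens one bound in *every* complementary pair and reads only $O(\log n)$ digits of each entry.

We count bit operations on a random access machine. The symbol $\tilde O$ hides powers of the logarithms of the dimension and of $L$. A number is *short* if it has $O(\log n)$ binary digits before and after the point. Unmarked norms are Euclidean or spectral. We put $\omega=2.38$, so that matrices of order $n$ with $p$-bit entries are multiplied in $\tilde O(n^\omega p)$ bit operations. Two results on small data are used.

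**Fact A** (a special case of the linear programming theorem of [6]). *Let $Gy=g,\ y\ge0$ be a system with $O(n)$ variables and short data, where $G$ has full row rank. Suppose that the condition number of $G$ and the norms of all solutions are $n^{O(1)}$, and that some solution has all coordinates at least $n^{-O(1)}$. Then a vector $y\ge0$ satisfying the equations to any prescribed accuracy $n^{-O(1)}$ can be found in $\tilde O(n^\omega)$ bit operations.*

**Fact B.** *Let $\Phi(m)$ be the cost of finding an optimal integer flow and optimal integer potentials in a network with $O(m)$ arcs and integer data of size $m^{O(1)}$. Then $\Phi(m)=m^{1+o(1)}$ deterministically [8, 9]. By Theorem 2.1 of the preprint [10], $\Phi(m)=\tilde O(m)$ in expectation.*

## 2. SYMMETRIC SCALING

Points of $R^{2n}$ are written $z=[x,s]$, and $x_e,s_e$ form the $e$-th *pair*. We put $z^\sharp=[s,x]$. An $n$-dimensional affine subspace $\mathcal A\subset R^{2n}$ is *monotone* if $(x-\bar x,s-\bar s)\ge0$ for any two of its points. A *solution* is a point of $\mathcal A$ with $z\ge0$ and $(x,s)=0$. If $u$ is a solution, monotonicity gives

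$$(z^\sharp,u)\le(x,s)\qquad\text{for all } z\in\mathcal A.\tag{2}$$

Monotonicity is preserved by a positive diagonal matrix whose two entries have the same product in every pair.

Let $\delta$ be a power of two of order $n^{-3}$, with a sufficiently small absolute constant factor. A *frame* of $\mathcal A$ is a $2n\times(n+1)$ matrix $Z=[B\ f]$ such that

$$\mathcal A=\{By+f\mid y\in R^n\},\qquad \|B'+B''-I\|\le\delta,\qquad \|f\|_\infty\le750n.$$

Here and below, one and two primes denote the $x$-part and the $s$-part.

**Lemma 1.** *Let $\mathcal A$ be monotone, with a frame $Z$ and a solution $u$ satisfying $\|u\|_1\le25n$. From a short matrix within $\delta/10$ of $Z$ one can compute, in $\tilde O(n^3)$ bit operations, a short vector $y$, a short matrix $Q$, and a diagonal matrix $D$ with entries $1$ and $2$ in each pair, such that:*

*(a) the point $z=[x,s]=By+f$ satisfies $D\mathbf 1\le\frac98\mathbf 1+z^\sharp$ and $(x,s)\le5n$;*

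*(b) the matrix $\frac34DZU$, where $U=\begin{bmatrix}Q&y\\0&1\end{bmatrix}$, is a frame of $\frac34D\mathcal A$.*

*If $\mathcal A$ is a linear subspace on which $(x,s)$ vanishes, then $\tilde O(n^\omega)$ bit operations suffice.*

P r o o f. Put $p=x+s$ and $q=x-s$. For a difference of two points of $\mathcal A$, monotonicity gives

$$\|\Delta q\|\le\|\Delta p\|,\qquad \|\Delta z\|\le\|\Delta p\|.\tag{3}$$

Hence $\mathcal A$ is a graph $q=Cp+g$ with $\|C\|\le1$. Let $\eta=1/(10^4n)$ and $\varphi(t)=\max\{4,(1-\eta)|t|\}$. With $\varphi$ applied to each coordinate, the map $p\mapsto\varphi(Cp+g)$ is a contraction with factor $1-\eta$.

Consider its fixed point. We have $x_es_e=(p_e^2-q_e^2)/4$ and $\min\{x_e,s_e\}=(p_e-|q_e|)/2$. On both branches of $\varphi$ it follows that

$$x_es_e\le4-\eta q_e^2/4,\qquad \min\{x_e,s_e\}\ge-\eta|q_e|/2.$$

Together with (2), this gives

$$-\tfrac{25}{2}\,n\eta\|q\|\le(x,s)\le4n-\tfrac14\eta\|q\|^2.$$

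Therefore $\|q\|\le50n+4\sqrt{n/\eta}=450n$. The fixed point thus satisfies

$$z\ge-0.03\cdot\mathbf 1,\quad x+s\ge4\cdot\mathbf 1,\quad (x,s)\le4n,\quad \|p\|,\|z\|\le454n.\tag{4}$$

Every point of $\mathcal A$ within distance $10^{-3}$ of it satisfies

$$z\ge-\tfrac18\mathbf 1,\quad x+s\ge3\cdot\mathbf 1,\quad (x,s)\le5n,\quad \|z\|_\infty\le500n.\tag{5}$$

We now compute such a point. Since $B'-B''=C(B'+B'')$ and $g=f'-f''-C(f'+f'')$, the data determine $C$ to within $O(\delta)$ and $g$ to within $O(\delta n^{3/2})$. Iterate the contraction $O(n\log n)$ times from $p=0$, using these approximations and short numbers. The iterates have norm $O(n)$, and each iteration commits an error $O(\delta n^{3/2})$. The accumulated error is $O(\delta n^{3/2}/\eta)$, which is below $10^{-4}$ by the choice of $\delta$. Let $y$ be the last iterate minus the approximate value of $f'+f''$. The $p$-coordinate of $By+f$ differs from the last iterate by $O(\delta n^{3/2})$, so by (3) this point satisfies (5). The cost is $\tilde O(n^3)$.

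In the special case of the lemma the condition on $(x,s)$ holds automatically, and the rest of (5) is linear in $y$. Impose $-\frac1{16}\mathbf 1\le z\le499n\mathbf 1$ and $x+s\ge\frac72\mathbf 1$, with the approximate frame in place of $Z$. By (4), this system has a solution with all slacks above an absolute positive constant. All its solutions have norm $n^{O(1)}$. Shift $y$ by a polynomial multiple of $\mathbf 1$ to make it positive, and add slack variables. The resulting matrix is $[G\ {-I}]$ with $\|G\|=O(1)$. Fact A now yields a point satisfying (5) at cost $\tilde O(n^\omega)$.

By (5), each pair contains a coordinate of $z$ that is at least $3/2$. From the approximate values we can therefore select one that is at least $1$. Give $D$ the entry $1$ at the selected coordinate and the entry $2$ at its partner. Then (a) follows from (5).

Finally, let $P=\frac34(D'B'+D''B'')$. Apply (3) to $\mathcal A$ and to $D\mathcal A$, and use $\|\Delta p\|\le\sqrt2\,\|\Delta z\|$. This shows that the singular values of $P$ lie in $[1/2,3]$. Our approximation $\tilde P$ is within $0.22\,\delta$ of $P$. Newton's iteration $Q\mapsto Q(2I-\tilde PQ)$, started at $\tilde P^T/10$, gives $\|\tilde PQ-I\|\le\delta/4$ and $\|Q\|\le3$ after $O(\log n)$ rounded products of short matrices. Then $\|PQ-I\|\le\delta$. The last column of $\frac34DZU$ is $\frac34Dz$, whose entries are at most $750n$ in absolute value. This proves (b). ∎

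Now let

$$\mathcal A=\{[x,s]\mid s=Mx+a\},\qquad (x,Mx)\ge0\ \text{ for all }x,\tag{6}$$

where $M$ and $a$ have integer entries of size $2^{O(L)}$ and $L\ge\log_2n$. Suppose that $\mathcal A$ has a solution $z^*$ of norm $2^{O(L)}$. Choose a power of two $\varepsilon=2^{-O(L)}$, $\varepsilon\le1$, with $\varepsilon\|M\|\le\delta$, $\varepsilon\|a\|_\infty\le1$ and $\varepsilon\|z^*\|_1\le1$. The algorithm is the following.

**Scheme 1**

$$W_0=\begin{bmatrix}\varepsilon I&0\\0&\varepsilon^2I\end{bmatrix},\qquad Z_0=\begin{bmatrix}I&0\\ \varepsilon M&\varepsilon^2a\end{bmatrix};$$

$$Z_t\ \xrightarrow{\ \text{Lemma 1}\ }\ (z_t,D_t,U_t)\ \longrightarrow\ W_{t+1}=\tfrac34D_tW_t,\quad Z_{t+1}=\tfrac34D_tZ_tU_t .$$

The entries of $w_t=W_t\mathbf 1$ are called *weights*. In every pair their product is $\pi_t=\varepsilon^3(9/8)^t$.

**Lemma 2.** *For every $t$, the matrix $Z_t$ is a frame of $W_t\mathcal A$, and*

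$$\|W_tz^*\|_1\le25n,\tag{7}$$

$$w_{t+1}\le w_t+\tfrac34\pi_t\,(W_t^{-1}z_t)^\sharp.\tag{8}$$

P r o o f. The frame property and (7) hold for $t=0$. If they hold for $t$, then Lemma 1 applies with $u=W_tz^*$, and $Z_{t+1}$ is a frame. By (a) and (2),

$$\|W_{t+1}z^*\|_1=\tfrac34(D_t\mathbf 1,u)\le\tfrac34\left(\tfrac98\cdot25n+5n\right)\le25n.$$

To obtain (8), multiply the first inequality of (a) by $\frac34W_t$. Then use $\frac34\cdot\frac98<1$ and the identity $W_tz_t^\sharp=\pi_t(W_t^{-1}z_t)^\sharp$. ∎

The entries of $Z_t$ are long, but they never have to be computed in full.

**Lemma 3.** *Let $T=O(L)$ be a power of two. Apart from the calls to Lemma 1, $\tilde O(n^\omega L)$ bit operations suffice to carry out $T$ steps of Scheme 1 and to compute exactly the weights $w_T$ and the vector*

$$v=\tfrac34\sum_{t<T}\pi_tW_t^{-1}z_t.$$

P r o o f. Choose $\Lambda=n^{O(1)}$, $\Lambda\ge2$, with $\|\frac34D_t\|\,\|U_t\|\le\Lambda/2$ for all $t$. A *block* is an interval of times $[jh,(j+1)h)$, where $h$ is a power of two. As soon as all its factors are known, compute the products of the matrices $U_t$ and of the matrices $\frac34D_t$ over a block exactly, from those over its two halves. The entries have $O(h\log n)$ digits. All blocks together therefore cost $\tilde O(n^\omega T)$.

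For $t\ge1$ let $h(t)$ be the largest power of two dividing $t$. We compute matrices $\tilde Z_t$, with $O(h(t)\log n)$-digit entries, such that

$$\|\tilde Z_t-Z_t\|\le\tfrac{\delta}{20}\Lambda^{-h(t)}.\tag{9}$$

Put $\tilde Z_0=Z_0$. Given $t$, let $h=h(t)$. Either $t-h=0$ or $h(t-h)\ge2h$, so $\tilde Z_{t-h}$ has error at most $\frac\delta{20}\Lambda^{-2h}$. Multiply it on the left and on the right by the two products over the block $[t-h,t)$. The error grows by a factor of at most $(\Lambda/2)^h$, so it is at most half the bound in (9). The other half allows for rounding. A further rounding of $\tilde Z_t$ supplies the short input of Lemma 1.

Each $\tilde Z_t$ is used at most $1+\log_2T$ times, $Z_0$ has $O(L)$-digit entries, and $\sum_{t\le T}h(t)=O(T\log T)$. Hence these products cost $\tilde O(n^\omega L)$. The weights $w_T$ come from the block $[0,T)$.

The vector $W_t^{-1}z_t$ is the last column of $W_0^{-1}Z_0U_0\cdots U_t$. Thus $v$ is the last column of $\frac34\pi_0W_0^{-1}Z_0S(0,T)$, where

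$$S(i,j)=\sum_{i\le t<j}(9/8)^{t-i}\,U_i\cdots U_t.$$

These sums are computed over the same blocks, at the same cost, from the identity

$$S(i,k)=S(i,j)+(9/8)^{j-i}\,U_i\cdots U_{j-1}\,S(j,k).\qquad∎$$

**Theorem 1.** *Let the pair (1) have integer data, and let $n$ be one plus the total number of rows and columns of $A$. Let $L\ge\log_2n$ be given, such that all minors of $A$ and all entries of $b,c$ are at most $2^L$ in absolute value. In $\tilde O(n^\omega L)$ bit operations one can find either exact, strictly complementary optimal solutions of both problems, or a certificate that one of them is infeasible. Without Fact A the algorithm is deterministic and takes $\tilde O(n^3L)$ bit operations.*

P r o o f. In (6) take $a=0$, $z^*=0$ and

$$M=\begin{bmatrix}0&-A&b\\A^T&0&-c\\-b^T&c^T&0\end{bmatrix}.$$

Expansion along the last row and column shows that the minors of $M$ are at most $n^22^{4L}\le\Delta:=2^{6L}$. Since $M$ is skew-symmetric, each $W_t\mathcal A$ is a linear subspace on which $(x,s)$ vanishes. So the faster case of Lemma 1 applies.

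Put $\rho=2n\Delta$, and choose $T=O(L)$ so that $\sqrt{\pi_T}-1>n^2\Delta^2\rho$. Compute $v\in\mathcal A$ by Lemma 3. Summing (8) gives $v^\sharp\ge w_T-w_0$. Hence $v\ge-\mathbf 1$, and in each pair some coordinate of $v$ is at least $\sqrt{\pi_T}-1$. Call this coordinate *large* and its partner *small*.

Write $v$ as a sum of at most $2n$ vectors of $\mathcal A$ with minimal supports, each agreeing in sign with $v$. By Cramer's rule, the ratio of two nonzero entries of such a vector is at most $\Delta$ in absolute value. A negative entry of a summand is at least $-1$. So a summand with a negative entry has all entries at most $\Delta$ in absolute value.

The remaining summands add up to a vector $v^+\in\mathcal A$ with $v^+\ge0$ and $\|v-v^+\|_\infty\le\rho$. It is positive at the large coordinates. Since $(x,s)=0$ on $\mathcal A$, it vanishes at the small ones. Thus the small coordinates of $v$ are at most $\rho$ in absolute value, and we can recognize them.

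Let $G$ consist of those rows of $\begin{bmatrix}I\\M\end{bmatrix}$ that correspond to small coordinates. The system $Gy=v_{small}$ is consistent, because $v\in\mathcal A$. Solve it with a nonsingular submatrix of maximal order, setting the other unknowns to zero. Cramer's rule gives $\|y\|_\infty\le n\Delta\rho$, and hence $\|My\|_\infty\le n^2\Delta^2\rho$. Therefore $v-[y,My]\in\mathcal A$ is zero at the small coordinates and positive at the large ones.

This linear algebra costs $\tilde O(n^\omega L)$ by the modular method [21]. Eliminate modulo each of the first $O(L\log n)$ primes, at cost $\tilde O(n^\omega)$ per prime. The largest rank found is the true rank, and it supplies the submatrix. The determinants in Cramer's rule are recovered by Chinese remaindering.

We have found $\xi\ge0$ with $M\xi\ge0$ and $\xi+M\xi>0$. Split $\xi=[u,x,\tau]$ according to the blocks of $M$. Then

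$$Ax\le\tau b,\qquad A^Tu\ge\tau c,\qquad (c,x)\ge(b,u).$$

If $\tau>0$, then $x/\tau$ and $u/\tau$ are optimal and strictly complementary. If $\tau=0$, the last inequality is strict, so $(b,u)<0$ or $(c,x)>0$. This is a Farkas certificate for the first or the second problem, respectively. ∎

The same scheme covers a class of nonlinear problems.

**Theorem 2.** *Let $M$ and $a$ in (6) be integer, and let $L\ge\log_2n$ be given, such that all minors of $M$ and all entries of $a$ are at most $2^L$ in absolute value. A deterministic algorithm finds an exact solution, or establishes that there is none, in $\tilde O(n^3L)$ bit operations.*

P r o o f. Test the system $x\ge0$, $Mx+a\ge0$ by Theorem 1. If it is consistent, a solution exists [22, Section 3.1]. The face of this polyhedron defined by the zero coordinates of a solution contains a vertex $z^*$, which is again a solution. The nonzero coordinates of $z^*$ lie in $[2^{-L},n2^{2L}]$.

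Run Scheme 1 until $\sqrt{\pi_T}>25n2^L$, which takes $T=O(L)$ steps. By (7), in each pair a coordinate of larger weight is below $2^{-L}$ at $z^*$, hence zero. Add these $n$ equations to the system. It remains consistent, and each of its points is a solution. The bound on the minors is unchanged, so Theorem 1 finds such a point. ∎

R e m a r k. The optimality conditions of a convex quadratic program have the form (6). Theorem 2 therefore solves such programs exactly, with $L$ measured on the matrix of those conditions.

## 3. SYMMETRIC SCALING IN NETWORKS

Consider a minimum-cost flow problem with $m\ge2$ arcs and no isolated nodes. Its demands, capacities and costs are integers of absolute value at most $2^L$, where $L\ge\log_2m$.

We apply the standard transformations [23]: remove the capacities by splitting arcs, join a root to all nodes in both directions by expensive arcs, and route the demands along a spanning tree. This takes $\tilde O(mL)$ bit operations. It gives a connected graph with $O(m)$ arcs, whose number we again call $m$, and the problem

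$$x\in d+\mathcal C,\quad s\in c+\mathcal C^\perp,\quad x,s\ge0,\quad x_es_e=0\ \text{ for all } e.\tag{10}$$

Here $\mathcal C$ is the space of circulations and $\mathcal C^\perp$ is the space of potential differences. The original problem is feasible exactly when the expensive arcs carry no flow.

Fix an integer solution $x^*,s^*$ of (10) such that the entries of $d,c,x^*,s^*$ are at most $2^\ell$ in absolute value, with $\ell=O(L)$ known. Recall that a vector of $\mathcal C$ is a positive combination of simple cycles agreeing with it in sign. The same holds for $\mathcal C^\perp$ with minimal cuts. All decompositions below are of this kind.

*Bounds* are vectors $X,S$ of powers of two such that $x^*\le X$, $s^*\le S$, and $X_eS_e$ has the same value $\mu$ for all arcs. A *sketch of precision $p$* for these bounds is a pair $\xi,\zeta$ such that, for some $x\in d+\mathcal C$ and $s\in c+\mathcal C^\perp$,

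$$|x-\xi|\le2^{-p}X,\quad |s-\zeta|\le2^{-p}S,\quad |\xi|\le2mX,\quad |\zeta|\le2mS.$$

We store the exponents of $X_e,S_e$ and the ratios $\xi_e/X_e$, $\zeta_e/S_e$, which are taken to be multiples of $2^{-p-2}$. Put $\nu=\lceil\log_2(72m^4)\rceil$.

**Lemma 4.** *Given a sketch of precision at least $3\nu$, one can halve $X_e$ or $S_e$ for every arc $e$ so that the result is again a system of bounds. The cost is $\Phi(m)+\tilde O(m)$.*

P r o o f. For an integer $i$ put $\alpha=2^{i\nu}$ and $\beta=\mu/(2^{3\nu}\alpha)$. Delete the arcs with $X_e\le\alpha$ and contract those with $S_e\le\beta$. The remaining graph has arc set $E=\{e\mid\alpha<X_e<2^{3\nu}\alpha\}$. Let $\mathcal C_E$ be its space of circulations, and put $u=x_E^*/\alpha$, $v=s^*_E/\beta$.

Let $x$ be the vector in the definition of the sketch. The circulation $x-x^*$ is at most $(2m+2)\alpha$ in absolute value on the deleted arcs. Drop the cycles through those arcs from its decomposition. It follows that $\lceil\xi_E/\alpha\rceil-u$ is within $m(2m+2)+2\le K:=4m^2$ of $\mathcal C_E$ in the maximum norm. The same argument, with cuts and contracted arcs, applies to $s$.

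Put $\hat d=\lceil\xi_E/\alpha\rceil+K\mathbf 1$ and $\hat c=\lceil\zeta_E/\beta\rceil+K\mathbf 1$. Then there exist $x^\circ\in\hat d+\mathcal C_E$ and $s^\circ\in\hat c+\mathcal C_E^\perp$ with

$$u\le x^\circ\le u+2K\mathbf 1,\qquad v\le s^\circ\le v+2K\mathbf 1.$$

So problem (10) on $E$ with data $\hat d,\hat c$ is feasible on both sides. Its data are integers of size $m^{O(1)}$. Compute a solution $\hat x,\hat s$. With $\theta=2K(m+1)$, we claim that

$$\hat x_e>\theta\ \Rightarrow\ v_e\le\theta,\qquad \hat s_e>\theta\ \Rightarrow\ u_e\le\theta.\tag{11}$$

Suppose $\hat x_e>\theta$ and $v_e>0$. Then $u_e=0$, so $\hat x_e-x_e^\circ>2Km$. Decompose $\hat x-x^\circ$ into cycles. Those having a backward arc $f$ with $u_f=0$ have total weight at most $2Km$. Hence $e$ is a forward arc of a cycle whose backward arcs all satisfy $u_f>0$, and therefore $s_f^\circ\le2K$. Its forward arcs have $\hat x_f>0$, so $\hat s_f=0$. The cycle is orthogonal to $s^\circ-\hat s$, which gives $v_e\le s_e^\circ\le2Km$. The second implication is proved in the same way with cuts.

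Let $E_1=\{e\mid\hat x_e>\theta\}$ and $E_2=\{e\mid\hat s_e>\theta\}$, and let $E_0$ be the rest of $E$. Contract $E_1$, delete $E_2$, and find the strongly connected components. For an arc $e\in E_0$ there are two cases.

- If its ends are in one component, then $e$ lies on a cycle in $E_0\cup E_1$ whose $E_0$-arcs are all forward. The signed sum of $s^\circ$ along it equals that of $\hat s$, which is at most $m\theta$. By (11), $s^\circ\le2\theta$ on $E_1$. Hence $v_e\le3m\theta$.
- Otherwise $e$ lies on a cut in $E_0\cup E_2$ whose $E_0$-arcs are all forward. Symmetrically, $u_e\le3m\theta$.

Since $3m\theta\le36m^4\le2^{\nu-1}$, for each $e\in E$ we know one of the inequalities $x_e^*\le2^{\nu-1}\alpha$ and $s^*_e\le2^{\nu-1}\beta$. If $2^\nu\alpha\le X_e<2^{2\nu}\alpha$, then $S_e>2^\nu\beta$, and the known inequality permits a halving.

Each arc satisfies this last condition for exactly one $i$, and belongs to $E$ for at most three values of $i$. The graphs with $E\ne\emptyset$ are built in order of decreasing $i$ by merging sets of nodes. They have at most $3m$ arcs in all and are solved in one call. ∎

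**Lemma 5.** *Let bounds $X',S'$ result from $X,S$ by $h$ applications of Lemma 4, and let $p\ge p'+h+\log_2(4m)$ with $p'\ge0$. A sketch of precision $p$ for $X,S$ can be converted into one of precision $p'$ for $X',S'$ in $\tilde O(mp)$ bit operations.*

P r o o f. Let $F$ be a maximum spanning tree for $X'$. It is also a minimum spanning tree for $S'$. Let $\Pi$ be the projection along $\mathcal C$ onto the vectors supported on $F$. For $f\in F$, the entry $(\Pi x)_f$ is the signed sum of $x$ over the fundamental cut of $f$, and all arcs of that cut have $X'_e\le X'_f$. Consequently

$$|\Pi x|=|\Pi x^*|\le mX',\qquad |\Pi\xi-\Pi x|\le m2^{h-p}X'\le2^{-p'-2}X'.$$

It remains to approximate $\Pi\xi$. Assign arc $e$ to group $\lfloor\log_2X'_e/(2p)\rfloor$. For tree arcs of group $i$, retain only the arcs of groups $i$ and $i-1$. Higher groups do not meet these cuts. Lower groups contribute at most $2m^22^{h-2p}X'_f\le2^{-p'-2}X'_f$. Up to a common power of two, the retained values are $O(p)$-bit integers.

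Number the nodes in depth-first order of $F$, so that subtrees are intervals. Sort the ends of the retained arcs and form the prefix sums of the values $\pm\xi_e$. Each required cut sum is a difference of two prefix sums. Every arc is retained for at most two groups, so the total cost is $\tilde O(mp)$. Rounding gives the first half of the new sketch.

For $\zeta$, project along $\mathcal C^\perp$ onto the vectors vanishing on $F$. The entries are signed sums over fundamental cycles, and the same estimates hold with $S'$. Group the arcs by $S'$. The potential of a node is the signed sum over the retained tree arcs whose intervals contain it, which is again a prefix sum. ∎

**Theorem 3.** *For a minimum-cost flow problem as above, an optimal flow and optimal potentials can be found, or infeasibility established, in $O(L\,\Phi(m))+\tilde O(mL)$ bit operations. This is $m^{1+o(1)}\tilde O(L)$ deterministically, and $\tilde O(mL)$ in expectation with the solver of [10].*

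P r o o f. Start with $X=S=2^\ell\mathbf 1$ and apply Lemma 4 for $T=2\ell+1$ steps. At time $t\ge1$ keep a sketch of precision $4\nu h(t)$, with $h(t)$ as in Lemma 3. Compute it by Lemma 5 from the sketch at time $t-h(t)$, whose precision is at least twice as large. At time $0$ use $d,c$ themselves, with precision $8\nu T$. The counting in Lemma 3 gives total cost $\tilde O(mL)$ for the sketches.

At the end $X_eS_e<1$. Put $N=\{e\mid X_e<1\}$. By integrality, $x^*$ vanishes on $N$ and $s^*$ vanishes off $N$. It suffices to find nonnegative $x\in d+\mathcal C$ and $s\in c+\mathcal C^\perp$ with the same property. These two problems are independent, and ordinary bit scaling [23] solves them as follows.

For $i=\ell+1,\dots,0$ we find an integer $g^i\in\mathcal C$ with

$$g^i\ge\lfloor-d/2^i\rfloor,\qquad g^i_N\le\lceil-d_N/2^i\rceil.$$

The vector $(x^*-d)/2^i$ satisfies these constraints, so an integer solution exists by total unimodularity. Take $g^{\ell+1}=0$.

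The vector $2g^{i+1}$ violates each constraint of level $i$ by at most $1$. Decompose its difference from an integer solution into unit cycles, and keep one cycle for each violated constraint. This shows that we may take $g^i=2g^{i+1}+\gamma^i$ with $\|\gamma^i\|_\infty\le m$.

Under such corrections a slack of at least $m+1$ remains at least $m+1$, so its constraint can be discarded. The other slacks are updated from one digit of $\pm d_e$. Thus each $\gamma^i$ is found from a flow problem with data $O(m)$. Finally $x=d+\sum2^i\gamma^i$ is assembled in $\tilde O(mL)$ bit operations.

The vector $s$ is found in the same way, with cuts in place of cycles. Its corrections solve systems of difference constraints with data $O(m)$, so they are given by the potentials in Fact B. ∎

R e m a r k. When the numbers of the instance all have about $L$ digits, the input has $\Theta(mL)$ bits. The bound $\tilde O(mL)$ is then optimal up to logarithmic factors.

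## 4. APPLICATIONS TO LEXICOGRAPHIC AND IMPROPER PROBLEMS

We return to $P_{lex}$ and $P^*_{lex}$ with integer data. Let $n$ be as in Theorem 1. Let $L\ge\log_2n$ be such that the minors of $A$ and the entries of all $b_j,c_i$ are at most $2^L$ in absolute value. Take the customary geometric weights

$$R_i=\sigma^i,\qquad r_j=\sigma^j,\qquad \sigma=2^{3L+1}.$$

**Theorem 4.** *For these weights, either neither lexicographic problem is solvable, or both are solvable and have the same optimal sets as the pair (1). In $\tilde O(n^\omega(k+l+1)L)$ bit operations one can decide which case holds and, in the second case, solve both problems exactly.*

P r o o f. Add slack variables to the first problem of (1) and consider any basis. The reduced profits of a nonbasic column for $c_k,\dots,c_0$ have a common positive denominator and integer numerators of absolute value at most $2^{3L}$. So its reduced profit for $c$ has the sign of the first nonzero one among them, and is zero only if all are zero.

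If the problem is solvable, take a feasible basis with nonpositive reduced profits. A feasible point is optimal, in the scalar or in the lexicographic sense, exactly when it vanishes at the columns of negative reduced profit. If the problem is unbounded, some basis gives an improving ray, and this ray also improves the objectives lexicographically. If it is infeasible, so is $P_{lex}$.

The same reasoning applies to the second problem, and the two problems of (1) are solvable simultaneously. The entries of $b$ and $c$ have $O((k+l+1)L)$ digits, so Theorem 1 gives the cost. ∎

R e m a r k. Theorem 4 covers the improper problems of [1, Section 3] when the residuals are measured in the $\ell_1$-norm and the variables are bounded in the $\ell_\infty$-norm. Split the rows of $A$ into blocks $A_0,\dots,A_k$ and the variables into blocks $x^0,\dots,x^l$. Consider the constraints

$$A_0x\le b^0,\qquad A_ix-y^i\le b^i\ \ (i\ge1),\qquad x^j\le r_j\mathbf 1\ \ (j\ge1),\qquad x,y\ge0,$$

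with objectives $-(\mathbf 1,y^k),\dots,-(\mathbf 1,y^1),(c,x)$. The symmetric problem minimizes, in order of priority, the residuals of the dual subsystems. The new matrix is $A$ bordered by signed unit rows and columns, so its minors obey the same bound. If the primal and dual subsystems with index $0$ are consistent, they have vertices with coordinates below $\sigma$, and both problems are feasible. Thus the optimal prioritized corrections of the primal and dual constraints are computed together, within the bound of Theorem 4.

## 5. CONCLUSIONS

For linear programs, monotone complementarity problems and network flows, exact solution reduces to $O(L)$ problems with logarithmically short data. Long numbers are needed only rarely, so their total cost is also nearly linear in $L$. Any faster solver for the short problems improves the exact bounds automatically, down to the cost of matrix multiplication in Section 2 and to $\tilde O(mL)$ in Section 3.

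The bounds are not strongly polynomial. For flows they are stated in terms of the longest number, and I do not know whether the cost can be made nearly linear in the sum of the lengths when these are very unequal.
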